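# Maximum Compression Suffices for PAC-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** In the paper which named Inductive Logic Programming, Muggleton conjectured that Probably-Approximately-Correct (PAC) learning is equivalent to compression of the examples. He judged a hypothesis $H$ for a sample $S$ by the encoding length $I(H)+I(S|H)$. We give this informal conjecture a precise form, concerning numbers of examples rather than running time, and prove it. Hypotheses are distributions on a finite example space, and $I(H)$ is prefix complexity. For every sample of size $n$, every nearly optimal $H$ reproduces, to within $O(\sqrt{d/n})$, the frequency of every concept in every simply described class of VC dimension $d$. Nothing is assumed about the source, and the length $m$ of the examples does not enter the bound. Each such class can therefore be learned from $H$ alone, at the optimal rate for arbitrarily labelled examples. This fails if $I(H)$ is multiplied by any constant $\lambda>1$. Then $O(d\log m)$ examples still give constant accuracy, but no bound independent of $m$ holds even for $d=2$, and the exponent of $\log m$ cannot be lowered for all $d$.

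**Keywords:** Learning, information compression, minimum description length, VC dimension, least general generalisation

## 1 Introduction

Two accounts are commonly given of why an induced hypothesis deserves to be believed. We recall each before asking how they are related.

### 1.1 Compression

The first account goes back to Wallace and Boulton [26] and Rissanen [23]. A hypothesis is a code for the observations, and the best hypothesis minimises its own length plus the length of the encoded observations. Inductive Logic Programming adopted this criterion early, since it applies even when the learner invents predicates and no class of hypotheses is fixed beforehand.

### 1.2 PAC-learning

The second account fixes a class of concepts and lets the source of examples be arbitrary. The number of examples needed is then governed by the Vapnik–Chervonenkis (VC) dimension $d$ of the class [5, 8]. It does not depend on the number of bits $m$ in an example.

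### 1.3 Shortcomings of present connections

The known links between the two accounts have three limitations.

- **Dependence on the length of examples.** Occam's razor [4] charges for every bit of the target concept. A concept from a class of dimension $d$ can need about $dm$ bits.
- **Assumptions about the source.** Convergence theorems for two-part codes [3, 27] are useful when the source is close to a distribution describable in far fewer than $n$ bits.
- **A different compressor for each class.** Converses to Occam's razor [6, 15] and sample compression schemes [18, 20] build a compressor from a given class. They do not say what is retained by a compressor which knows nothing of the class.

## 2 The PICE conjecture

Muggleton [21, Section 3.5] conjectured that the PAC-learnable hypotheses are those which compress their examples. He called this the PAC-Information-Compression-Equivalence (PICE) conjecture. His count of the length of an example includes its input values as well as its label. This detail turns out to be what makes an equivalence possible.

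The conjecture is informal, and Section 3.2 shows that two simple readings of it are false. We adopt the following reading.

> Compress the examples as far as possible, keep the hypothesis, and discard the examples. What could be PAC-learned from the examples can still be PAC-learned from the hypothesis.

The converse is immediate, because the hypothesis is obtained from the examples.

### 2.1 Results

Figure 1 gives the outcome at constant accuracy and confidence, for classes which can be described in $O(d)$ bits. This restriction concerns the class. Its individual members may need far longer descriptions.

| What is minimised | Examples which suffice | Sample sizes at which it can fail |
|---|---|---|
| Length of a consistent classifier | $O(dm)$ [4] | $\Omega(m)$, with $d=2$ (Example 3) |
| $I(H)+I(S\mid H)$ | $O(d)$ (Corollary 11) | $\Omega(d)$, as for any method [8] |
| $\lambda I(H)+I(S\mid H)$, fixed $\lambda>1$ | $O(d\log m)$ (Theorem 14) | $(\log m)^{r/(r+1)-o(1)}$, with $d\le 2r$ fixed (Theorem 18) |

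Figure 1: Learning from the selected hypothesis alone, with noise-free labels

The central result is Theorem 10, which holds for every individual sample. We also show that no simply described algorithm using far fewer than $\sqrt{n/\log n}$ examples can tell real examples from those generated by the best hypothesis (Theorem 13).

### 2.2 Past and present research

Vereshchagin and Vitányi [25] proved that an optimal two-part code selects a best-fitting model when the whole data is one string and any finite set may be a model. Milovanov [19] studies models under which several examples are independent, as they are here. Both work to a precision logarithmic in the length of the data, and neither gives a bound in terms of VC dimension.

Grünwald and Langford [12] and Zhu and Srebro [28] encode only the labels. They show that, with noisy labels and a worst-case prior, the resulting rule can be inconsistent. In that setting a larger $\lambda$ helps, and $\lambda>1$ is also the convenient case in [3, 27]. Our results point in the opposite direction. Polynomial-time connections between learning and compression are surveyed in [11].

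Several of our tools are borrowed. Improving a model by reweighting along a statistic which it gets wrong is the standard step of boosting and regularity arguments [24]. By itself it gives an error of order $\sqrt{dm/n}$. We use Dudley's chaining [7], the idea of naming a concept by a few examples [18], and a version of Plotkin's least general generalisation [22]. The lower bound draws on the fact that mutual information need not be extractable [10], and on its connection with hypercontractivity [1]. To our knowledge Theorems 10, 13, 14 and 18 are new.

## 3 Theoretical foundations

The standard results which we cite as (K1)–(K3) and (V1)–(V7) are stated in Appendix A.

### 3.1 A general setting for compression

Let $Z$ be a finite space of examples, with $m=\lceil\log|Z|\rceil\ge2$, and let $U$ be the uniform distribution on $Z$. Logarithms are to base 2. A sample is a sequence $S=(z_1,\dots,z_n)$ in $Z$. Let $\lambda\ge1$ be rational.

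We write $K$ for prefix complexity, always given $Z$, $n$ and $\lambda$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the universal machine. The word "first" refers to a fixed computable ordering.

For a function $g$ on $Z$, $P(g)$ is its mean under the distribution $P$, and $S(g)=\frac1n\sum_i g(z_i)$. Sets are identified with their indicator functions, and $\oplus$ is symmetric difference.

**Definition 1** *A hypothesis is a probability distribution $H$ on $Z$ with rational values. Put $I(H)=K(H)$ and $I(S|H)=\sum_i\log(1/H(z_i))$.*

Thus $I(S|H)=-\log\Pr(S|H)$, as in the derivation from Bayes' Law in [21]. If $H$ is given by a logic program with probabilities on its clauses, and each example has one proof, then $I(S|H)$ is the ideal code length of the choices made in the proofs. Proof steps which involve no choice are not charged.

**Definition 2** *Let $\Delta\ge0$. A hypothesis $H$ is $(\lambda,\Delta)$-optimal for $S$ if, for every hypothesis $Q$,*
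$$\lambda I(H)+I(S|H)\le\lambda I(Q)+I(S|Q)+\Delta .$$

Taking $Q=U$ shows that such an $H$ is positive on every $z_i$, and that $I(H)\le(nm+\Delta)/\lambda+O(1)$.

### 3.2 Two readings which fail

**Example 3 Short consistent classifiers.** Let $Z=X\times\{0,1\}$. A random classifier on $X$ fits a given non-contradictory sample with probability at least $2^{-n}$. By a union bound, some list of $2^n nm$ classifiers fits all such samples. The first such list is computable. So even arbitrary labels have a consistent classifier of complexity $n+O(\log nm)$, far below the $nm$ bits of the examples.

Choosing the shortest consistent classifier does not give an equivalence either. We use the lines in $X=\mathbb F_q^2$, as Feldman and Xiao [9] do for a related purpose. They have VC dimension 2. Let half the examples be uniform on a non-vertical line and the other half uniform off it.

A classifier with error at most $1/3$ has density on the line at least $1/3-1/q$ above its density in the plane. The points of a random line in different columns are pairwise independent. By Chebyshev's inequality, a fixed classifier therefore succeeds for at most a fraction $4/q$ of the lines, when $q\ge12$. If $n\le m/3$, there are only $2^{m/3+O(\log m)}=o(q)$ possible outputs. For large $q$ some line defeats them all.

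**Example 4 Predicting directly with $H$.** Let $S$ be drawn uniformly from $Z=\mathbb F_2^m$, with $n<m$. A random hyperplane through the origin contains $S$ with probability at least $2^{-n-1}$. So some computable list of $2^{n+1}nm$ hyperplanes serves all samples. The uniform distribution $H$ on the appropriate hyperplane has $I(H)+I(S|H)\le nm+O(\log nm)$.

By (K1) and Markov's inequality, with probability $0.99$ no hypothesis scores below $nm-7$. Then $H$ is $(1,O(\log nm))$-optimal, yet it rules out half of all future examples.

A nearly optimal hypothesis can thus be wrong about sets tailored to it. We shall show that it is right about all the members of any simply described class of small dimension.

### 3.3 Revising a hypothesis

Until the end of Section 5.1, $H$ is $(\lambda,\Delta)$-optimal for $S$. By (K2), every hypothesis $Q$ satisfies
$$\sum_i\log\frac{Q(z_i)}{H(z_i)}\le\lambda\bigl(K(Q|H)+\Delta+O(1)\bigr). \tag{1}$$
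In words, no revision of $H$ saves much more than it costs.

When $\lambda=1$ a revision can quote examples almost free of charge, however long they are. The bits added to the hypothesis are removed from the encoding of the sample.

**Lemma 5 Quoting examples.** *Let $\lambda=1$. Let $A$ be a set of $k\ge1$ examples occurring in $S$, and let $Q$ be a hypothesis with $Q\le2H$ everywhere. Then*
$$\sum_i\log\frac{Q(z_i)}{H(z_i)}\le K(Q|H,A)+k\log\frac{32n}{k}+\Delta+O(1).$$

**Proof.** Put $w=\sum_{a\in A}\log(1/H(a))$. The weights $2^{-|B|}\,|B|!\prod_{a\in B}H(a)$ sum to at most 1 over the non-empty sets $B\subseteq Z$. By (K3),
$$K(A|H)\le w-k\log(k/e)+k+O(1).$$
Let $Q'=(1-k/n)Q+\frac1n 1_A$, which is a hypothesis. Mark one occurrence in $S$ of each member of $A$. At a marked position $Q'\ge1/n$. At the other positions $Q'\ge(1-k/n)Q$, and $(1-k/n)^{n-k}\ge e^{-k}$. The marked positions contribute at most $k$ to the sum for $Q$. Therefore
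$$\sum_i\log\frac{Q'(z_i)}{H(z_i)}\ge w-k\log n-k\log e-k+\sum_i\log\frac{Q(z_i)}{H(z_i)} .$$
Apply (1) to $Q'$, using $K(Q'|H)\le K(A|H)+K(Q|H,A)+O(1)$. The term $w$ cancels, and $2+2\log e<5$. □

**Definition 6** *Let $g:Z\to[0,1]$ have rational values. If $\lambda>1$, its price is $\pi(g)=K(g|H)$. If $\lambda=1$, its price is the minimum of*
$$K(g|H,A)+|A|\log(32n/|A|)$$
*over sets $A$ of examples in $S$. The second term is zero when $A$ is empty.*

**Lemma 7 Cheap statistics are reproduced.** *Let $g$ have variance $v$ under $H$. Let $b\ge\pi(g)+\Delta+1$ and $\beta=\lambda b/n$. Then*
$$S(g)\lesssim H(g)+\beta\qquad\text{and}\qquad|S(g)-H(g)|\lesssim\sqrt{v\beta}+\beta .$$

**Proof.** We may take $b$ to be an integer. Put $u=g-H(g)$. Let $\theta\in(0,1/2]$ be a rational computed from $g$, $H$ and $b$ by a fixed procedure. Both $(1+\theta u)H$ and $(1-\theta u)H$ are hypotheses bounded by $2H$. Apply (1) or Lemma 5 to them, and use $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. This gives
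$$\theta\,|S(u)|\le\theta^2S(u^2)+O(\beta). \tag{2}$$
Take $\theta=1/2$. Since $u^2\le g+H(g)$, we obtain $S(g)\le3H(g)+O(\beta)$, which is the first claim.

The function $u^2$ has values in $[0,1]$ and price at most $\pi(g)+O(1)$. The first claim therefore gives $S(u^2)\lesssim v+\beta$. Now (2) becomes $|S(u)|\lesssim\theta v+\beta/\theta$. Take for $\theta$ the largest of $1/2,1/4,\dots$ with $\theta^2v\le\beta$. Then $\theta v\le\sqrt{v\beta}$, and either $\theta=1/2$ or $\beta/\theta<2\sqrt{v\beta}$. □

When $g$ is a set, $v\le H(g)$.

## 4 The relationship between compression and PAC-learning

Let $\mathcal C$ be a class of subsets of $Z$ with VC dimension $d\ge1$. Put
$$s=d+K(\mathcal C)+\Delta,\qquad\sigma=\lambda s/n .$$
If one program lists the members of the class for every $Z$, then $K(\mathcal C)=O(1)$.

### 4.1 Approximating a concept

Let $\tilde H=(H+U)/2$. For $j\ge1$ let $\mathcal C_j$ be the first maximal subfamily of $\mathcal C$ whose distinct members satisfy $\tilde H(c\oplus c')>2^{-j}$. By (V3), $\log|\mathcal C_j|\lesssim dj$. Given $c\in\mathcal C$, choose $c_j\in\mathcal C_j$ with $\tilde H(c\oplus c_j)\le2^{-j}$. Then
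$$H(c\oplus c_j)\le2^{1-j},\qquad K(c_j|H)\lesssim dj+K(\mathcal C). \tag{3}$$
Moreover $c_j=c$ for $j\ge m+2$, since every point has $\tilde H$-probability at least $2^{-m-1}$.

**Lemma 8 Chaining.** *For every $J\ge1$, $\;|S(c_J)-H(c_J)|\lesssim\sqrt\sigma+\sigma J^2$.*

**Proof.** As functions,
$$c_J=c_1+\sum_{j<J}\bigl[(c_{j+1}\setminus c_j)-(c_j\setminus c_{j+1})\bigr].$$
By (3), each set in the $j$th term has $H$-probability at most $2^{2-j}$ and price $O(sj)$. Lemma 7 bounds its discrepancy by $O(\sqrt{2^{-j}j\sigma}+j\sigma)$. It bounds that of $c_1$ by $O(\sqrt\sigma+\sigma)$. Sum these bounds. □

### 4.2 Least general generalisation of quoted examples

It remains to control $c\oplus c_J$. This set is improbable under $H$, but it might contain many of the examples, and it may take $dm$ bits to describe. We avoid describing it. We quote a few of the examples inside it and form their least general generalisation, with generality measured by $H$.

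For $s\le n$ put $\eta=(s/n)\log(2n/s)$.

**Lemma 9 Improbable sets hold few examples.** *Let $\lambda=1$ and $s\le n$. Let $\mathcal G=\{c\oplus c':c,c'\in\mathcal C\}$. Every $g\in\mathcal G$ satisfies $S(g)\lesssim H(g)+\eta$.*

**Proof.** Suppose that $S(g)>0$, and let $P$ be the empirical distribution of the examples which lie in $g$. The complements of members of $\mathcal G$ form a class of dimension $O(d)$, by (V1). Apply (V2) to this class and $P$, with $\varepsilon=1/2$. We obtain a set $A$ of $O(d)$ examples in $g$ such that every member of $\mathcal G$ containing $A$ has $P$-probability at least $1/2$.

Among the members of $\mathcal G$ containing $A$, let $g^*$ be the first with least $H$-probability. Since $g$ is one of the candidates, $H(g^*)\le H(g)$. By the choice of $A$, $S(g^*)\ge S(g)/2$.

The set $g^*$ is computable from $H$, $A$ and $\mathcal C$. The function $k\log(32n/k)$ increases for $k\le n$, and $|A|\le\min(n,O(s))$. Hence $\pi(g^*)\lesssim s\log(2n/s)$. Lemma 7 gives $S(g^*)\lesssim H(g^*)+\eta$. □

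### 4.3 The equivalence

**Theorem 10 Maximum compression preserves concept frequencies.** *Let $S$ be any sample of size $n$ from a finite space $Z$, and let $H$ be $(1,\Delta)$-optimal for $S$. Let $\mathcal C$ be any class of VC dimension $d\ge1$, and put $s=d+K(\mathcal C)+\Delta$. Then every $c\in\mathcal C$ satisfies*
$$|S(c)-H(c)|\lesssim\sqrt{s/n}.$$
*If $s\le n$, it also satisfies $|S(c)-H(c)|\lesssim\sqrt{\eta H(c)}+\eta$.*

**Proof.** The first bound is trivial for $s>n$, so assume $s\le n$. Let $J=\lceil\log(2n/s)\rceil$. By (3), $H(c\oplus c_J)\le s/n$. Lemma 9 then gives $S(c\oplus c_J)\lesssim\eta$. Thus
$$|S(c)-H(c)|\le|S(c_J)-H(c_J)|+O(\eta).$$
Both $\eta$ and $\sigma J^2$ are $O(\sqrt{s/n})$, so Lemma 8 gives the first bound. For the second, apply Lemma 7 directly to $c_J$. Its price is $O(sJ)$, and $H(c_J)\le H(c)+\eta$. □

For labelled examples take $Z=X\times\{0,1\}$. Write $\mathrm{err}_P(c)$ for the probability under $P$ that $c(x)\ne y$.

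**Corollary 11 PICE.** *Let $\mathcal C$ be a class of classifiers on a finite set $X$, with $d$ and $s$ as above. Let $c_H$ be the first member of $\mathcal C$ which minimises $\mathrm{err}_H$. Let $S$ consist of $n$ independent examples from any distribution $D$ on $Z$. With probability at least $1-\delta$, every $(1,\Delta)$-optimal $H$ satisfies*
$$\mathrm{err}_D(c_H)-\min_{c\in\mathcal C}\mathrm{err}_D(c)\lesssim\sqrt{\frac{s+\log(1/\delta)}{n}} .$$
*If some member of $\mathcal C$ has error zero and $s\le n$, then also $\mathrm{err}_D(c_H)\lesssim\eta+\log(1/\delta)/n$.*

**Proof.** The sets $\{(x,y):c(x)\ne y\}$ form a class of dimension $d$ and complexity at most $K(\mathcal C)+O(1)$. By Theorem 10 and (V4), $\mathrm{err}_H$ and $\mathrm{err}_D$ agree throughout $\mathcal C$ to within the first bound. This proves the first claim.

If $c$ has error zero, it makes no errors on $S$. The second bound of Theorem 10 gives $\mathrm{err}_H(c)\lesssim\eta$, and hence $\mathrm{err}_H(c_H)\lesssim\eta$. The same bound gives $\mathrm{err}_S(c_H)\lesssim\eta$. Now use (V5). □

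Suppose that $K(\mathcal C)+\Delta=O(d)$. By (V6), the first rate is then optimal up to a constant factor, even among learners which see the whole sample. The second is optimal up to the logarithm. The same $H$ serves for every class.

The equivalence can also be stated in terms of textual length. Compress unlabelled examples, and use the result as background knowledge. The classes of small dimension are then exactly the simply described classes whose members all have short approximate definitions.

**Corollary 12 Short definitions.** *Let $S$ be drawn independently from any distribution $D$ on $Z$, and let $s\le n$. With probability at least $1-\delta$, the following holds for every $(1,\Delta)$-optimal $H$, every $c\in\mathcal C$ and every $j\ge1$. Some $c'\in\mathcal C$ satisfies*
$$K(c'|H)\lesssim dj+K(\mathcal C),\qquad D(c\oplus c')\lesssim2^{-j}+\eta+\log(1/\delta)/n .$$
*Conversely, let $D$ be uniform on a shattered set of $d$ points. For any $H$ there is $c\in\mathcal C$ such that every set $c'$ with $D(c\oplus c')\le1/4$ has $K(c'|H)\ge d/6$.*

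**Proof.** Take $c'=c_j$, and combine (3), Lemma 9 and (V5) for $\mathcal G$. For the converse, fewer than $2^{d/6}$ sets have complexity below $d/6$. Each is within $1/4$ of at most $2^{0.82d}$ of the $2^d$ patterns on the shattered set. □

### 4.4 Arbitrary tests

Quoting also deals with algorithms which inspect several examples together. Write $S^k$ and $H^k$ for the distributions of $k$ independent draws from the sample and from $H$.

**Theorem 13 Generated examples pass for real ones.** *Let $H$ be $(1,\Delta)$-optimal for $S$, and let $T:Z^k\to[0,1]$ have rational values. Then*
$$|S^k(T)-H^k(T)|\lesssim\sqrt\gamma,\qquad\text{where }\gamma=\frac{k\,(k\log 2n+K(T)+\Delta)}{n}.$$

**Proof.** Assume $\gamma\le1$. We use a hybrid argument. Draw $u_1,\dots,u_k$ from $S$. Let $g_i(z)$ be the mean of $T(u_1,\dots,u_{i-1},z,w_{i+1},\dots,w_k)$ over independent $w$'s from $H$. Quoting the $u$'s and giving their order shows that $\pi(g_i)\lesssim k\log2n+K(T)$. The same holds for $g_i^2$.

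Put $Y_i=g_i(u_i)$ and $Y_0=H^k(T)$. Then $H(g_i)=Y_{i-1}$. Given $u_1,\dots,u_{i-1}$, the means of $Y_i$ and $Y_i^2$ are $S(g_i)$ and $S(g_i^2)$. Let $v_i=H(g_i^2)-Y_{i-1}^2$ and $V=\sum_i\mathbb Ev_i$. The variance of $g_i^2$ under $H$ is at most $4v_i$. Lemma 7 and the Cauchy–Schwarz inequality give
$$\sum_i\mathbb E\bigl(|S(g_i)-H(g_i)|+|S(g_i^2)-H(g_i^2)|\bigr)\lesssim\sqrt{\gamma V}+\gamma .$$
Hence
$$V=\mathbb EY_k^2-Y_0^2+\sum_i\mathbb E[H(g_i^2)-S(g_i^2)]\lesssim1+\sqrt V,$$
and so $V\lesssim1$. Finally, $S^k(T)-H^k(T)=\sum_i\mathbb E[S(g_i)-H(g_i)]$. □

If $S$ is drawn independently from $D$, the mean of $S^k(T)$ is within $k^2/n$ of $D^k(T)$. The theorem therefore also compares generated examples with fresh ones.

## 5 Overcharged hypotheses

For $\lambda>1$ the cancellation in Lemma 5 is lost. We show that this costs at most a factor $\log m$, and that a loss close to this does occur.

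### 5.1 An upper bound

**Theorem 14 Logarithmic overhead.** *Let $H$ be $(\lambda,\Delta)$-optimal for $S$, with $\lambda\ge1$. Every $c\in\mathcal C$ satisfies*
$$|S(c)-H(c)|\lesssim\sqrt\sigma+\sigma\log m .$$
*If $\mathcal C$ has Littlestone dimension $L$, the bound also holds with $L$ in place of both $d$ and $\log m$.*

**Proof.** Assume $\sigma\le1$, and put $J=2\lceil\log(1/\sigma)\rceil+2$. Lemma 8 gives $|S(c_J)-H(c_J)|\lesssim\sqrt\sigma$, and (3) gives $H(c\oplus c_J)\le\sigma$. It remains to bound $S(c\oplus c_J)$.

We claim that, for even $j\ge J$ and any set $g$,
$$H(g)\le2^{2-j}\ \text{ and }\ K(g|H)\lesssim sj\quad\text{imply}\quad S(g)\lesssim\sigma. \tag{4}$$
To see this, multiply $H$ by $2^{j/2}$ on $g$ and normalise. The normalising constant is at most $1+2^{2-j/2}\le1+2\sigma$. By (1), $(j/2)S(g)-\log(1+2\sigma)\lesssim\sigma j$, which proves (4).

By (3), claim (4) applies to $c_j\oplus c_{2j}$ for $j=J,2J,4J,\dots$. After $O(\log m)$ doublings $c_j=c$. This proves the first bound.

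For the second, replace $d$ by $L\ge d$ in $s$. We may assume $\sigma L\le1$, so that $J\ge\log d$. Run the algorithm of (V7) against $c$ in phases $j=J,2J,4J,\dots$. In phase $j$, give it counterexamples as long as its current set $h$ has $\tilde H(h\oplus c)>2^{-j}$.

Take each counterexample from the first smallest $2^{-j}$-net, under $\tilde H$, for the class $\{h\oplus c':c'\in\mathcal C\}$. By (V1) and (V2), its position in this net and the value of $j$ take $O(j+\log d)=O(j)$ bits.

Let $h_j$ be the set held at the end of phase $j$. There are at most $L$ counterexamples in all, so $K(h_j|H)\lesssim sj$. Also $H(h_j\oplus c)\le2^{1-j}$, and eventually $h_j=c$. At most $L$ of the sets $h_j\oplus h_{2j}$ are non-empty. Apply (4) to these sets and to $c_J\oplus h_J$. □

As in Corollary 11, it follows that $O(\lambda s\log m)$ examples give any fixed accuracy and confidence.

### 5.2 A class which compression overlooks

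We build concepts out of levels of rapidly increasing length. Positive examples from any two levels will determine all the lower levels, which keeps the VC dimension small. To exploit this regularity a hypothesis must say something about one of the two higher examples. The overcharge for doing so will exceed the whole saving.

Fix a rational $\lambda>1$ and put $p=\min(2,(1+\lambda)/2)$. Given $1\le r\le n$, let $q$ be the least power of two with $q\ge200n$. Put
$$N=\left\lceil\frac{3n}{r}(100n)^{1/r}\right\rceil,\qquad W=rN,\qquad R=\left\lceil\frac{40W^4}{p-1}\right\rceil .$$
For $1\le j\le N$ let $M_j=R^j$, $V_j=\mathbb F_q^{M_j}$ and $\ell_j=r(M_1+\dots+M_{j-1})$. Thus $\ell_1=0$, and $\ell_j\le2rM_{j-1}\le M_j$ for $j\ge2$.

In each $v\in V_k$ reserve disjoint blocks of coordinates $v^{(j)}$, of length $M_j+\ell_j$, one for each $j<k$. There is room for them because $R\ge4$. For such a block $y$ and $u\in V_j$, define $y*u\in\mathbb F_q^{\ell_j}$ by
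$$(y*u)_a=\sum_{b=0}^{M_j-1}y_{a+b}\,u_b\qquad(0\le a<\ell_j).$$

A *frame* at level $j$ is an $r$-tuple $x_j=(x_{j,1},\dots,x_{j,r})$ in $V_j$. Let $E_j$ be its affine span. A *system* $x$ consists of one frame at each level. Let $a_j\in\mathbb F_q^{\ell_j}$ be the concatenation of the first frames spanning $E_1,\dots,E_{j-1}$. Call $x$ *valid* if
$$v^{(j)}*u=a_j\qquad\text{for all }j<k,\ u\in E_j,\ v\in E_k. \tag{5}$$
Validity depends only on the spans. Since $*$ is bilinear, it is enough to check (5) on the members of the frames.

Let $X=\{1,\dots,N\}\times V_N$ and $Z=X\times\{0,1\}$. The point $(j,w)$ has *level* $j$, and its *prefix* consists of the first $M_j$ coordinates of $w$. A valid $x$ defines the concept $c_x$ containing the points $(j,w)$ whose prefix lies in $E_j$. Let $\mathcal C$ be the class of these concepts.

**Lemma 15** *The VC dimension of $\mathcal C$ is at most $2r$.*

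**Proof.** A shattered set lies inside some $c_x$. Suppose that it has points at three levels $i<j<k$. By (5), any concept containing the two higher points has the same $a_j$, and hence the same $E_i$. It then contains the lowest point, which contradicts shattering.

Suppose instead that it has $r+1$ points at one level. Their prefixes lie in an affine space of dimension at most $r-1$, so one is an affine combination of the others. Any concept containing the others contains that point too. □

### 5.3 The examples look independent

Write $\|f\|_p=(\mathbb E|f|^p)^{1/p}$, with the mean taken under the uniform distribution.

**Lemma 16** *Valid systems exist. If $x$ is a uniformly random valid system, then all functions $f_{j,t}\ge0$ on $V_j$ satisfy*
$$\mathbb E\prod_{j,t}f_{j,t}(x_{j,t})\le2\prod_{j,t}\|f_{j,t}\|_p .$$

**Proof.** Normalise so that every $\|f_{j,t}\|_p=1$, and let $f(x)$ be the product of the $W$ factors. In this proof $\mathbb E$ is the mean over all systems, valid or not. Thus $\mathbb Ef\le1$. Put
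$$\varphi_j(x)=\prod_{k>j}\ \prod_{t,t'}q^{\ell_j}\,1\bigl[x_{k,t}^{(j)}*x_{j,t'}=a_j\bigr],\qquad\Phi_j=\varphi_1\cdots\varphi_j .$$
Then $\Phi_1=1$, and $\Phi_N$ is a constant multiple of the indicator of validity. We shall show that, for $2\le j\le N$,
$$|\mathbb E(\Phi_j-\Phi_{j-1})f|\le\frac1{8W}. \tag{6}$$
Summing gives $\mathbb E\Phi_Nf\le9/8$. The case $f=1$ gives $\mathbb E\Phi_N\ge7/8$. The lemma follows on dividing.

Fix $j$. Put $B=q^{4W^3M_{j-1}}$ and $\tau=B^{2/(p-1)}$. Since $\ell_1+\dots+\ell_j\le4rM_{j-1}$, both $\Phi_j$ and $\Phi_{j-1}$ lie in $[0,B]$.

*Large values.* Obtain $f'$ from $f$ by replacing each factor by zero wherever it exceeds $\tau$. This lowers the mean of a factor by at most $\tau^{1-p}=B^{-2}$. The factors are independent with means at most 1, so $\mathbb E(f-f')\le WB^{-2}$. Thus $f-f'$ contributes at most $W/B$ to (6).

*Bounded values.* Let $\psi:\mathbb F_q\to\{\pm1\}$ be a non-trivial additive character. Use the identity $q^{\ell}1[w=0]=\sum_{\alpha\in\mathbb F_q^\ell}\psi(\alpha\cdot w)$. It expresses $\varphi_j-1$ as a sum of fewer than $B$ terms
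$$\chi(x)=\psi\Bigl(\sum_{k>j}\sum_{t,t'}\alpha_{k,t,t'}\cdot\bigl(x_{k,t}^{(j)}*x_{j,t'}-a_j\bigr)\Bigr),$$
in each of which some $\alpha_{k,t,t'}$ is non-zero. Choose such $k$ and $t$. Fix all coordinates except those of the frame $x_j$ and the block $y=x_{k,t}^{(j)}$.

Above level $j-1$, the function $\Phi_{j-1}$ reads only blocks with superscript less than $j$. It therefore does not depend on $y$. Consequently
$$\Phi_{j-1}\,f'\chi=G(x_j)\,G'(y)\,\psi(y\cdot\Lambda x_j),\qquad|G|\le B\tau^{W-1},\quad|G'|\le\tau .$$
Here $\Lambda x_j=\sum_{t'}\alpha_{k,t,t'}\,x_{j,t'}$, where vectors are multiplied as coefficient lists of polynomials and padded with zeros. Multiplication by a non-zero polynomial is injective, so the linear map $\Lambda$ has rank at least $M_j$.

We now use the Cauchy–Schwarz argument of Lindsey's lemma. With $x_j'$ an independent copy of $x_j$,
$$\bigl|\mathbb E\,G(x_j)G'(y)\psi(y\cdot\Lambda x_j)\bigr|\le\tau\Bigl(\mathbb E\,G(x_j)G(x_j')\,1[\Lambda x_j=\Lambda x_j']\Bigr)^{1/2}\le B\tau^Wq^{-M_j/2}.$$
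By the choice of $R$,
$$q^{M_j/2}=B^{R/(8W^3)}\ge B^{5W/(p-1)}\ge B^3\tau^W .$$
So the terms $\chi$ together contribute at most $1/B$. The left side of (6) is at most $(W+1)/B$, and $B\ge16W^2$. □

A valid $x$ defines a source $D_x$ as follows. Choose a level $j$ and a label uniformly.

- For label 0, choose a uniform point of level $j$ outside $c_x$.
- For label 1, choose a uniform *coefficient vector* $\kappa\in\mathbb F_q^r$ with $\sum_t\kappa_t=1$. Take the prefix $\sum_t\kappa_tx_{j,t}$, and fill the other coordinates uniformly.

The concept $c_x$ has error zero under $D_x$.

For a sample of size $n$, let $\Gamma$ be the event that at each level the coefficient vectors are linearly independent. It is independent of $x$. The probability that some level receives more than $r$ examples is at most $n(en/(rN))^r\le1/100$. A coefficient vector lies in the span of fewer than $r$ earlier ones with probability at most $1/q$. Hence $\Pr(\Gamma)\ge0.98$.

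**Lemma 17** *Choose a valid $x$ uniformly, and then draw $S$ from $D_x^n$. Every function $f\ge0$ on $Z$ satisfies*
$$\mathbb E\Bigl[1_\Gamma\prod_if(z_i)\Bigr]\le3\|f\|_p^n .$$

**Proof.** Condition on levels, labels and coefficient vectors for which $\Gamma$ holds. Let $f_i$ be the restriction of $f$ to the level and label of $z_i$. Given $x$, the examples are independent.

The concept occupies at most a fraction $1/q$ of each level. So a negative example contributes a factor of at most $(1-1/q)^{-1}\|f_i\|_p$. For a positive example, averaging over the coordinates outside the prefix leaves a function of the prefix with $p$-norm at most $\|f_i\|_p$.

At each level, extend the coefficient vectors by unit vectors to an invertible $r\times r$ matrix. Its rows sum to 1. Applied to the frame, it permutes the frames with each given span, and so preserves the uniform distribution on valid systems. The prefixes of the positive examples are therefore distributed as the entries $x_{j,t}$, at distinct positions, of a uniform valid system.

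By Lemma 16, the conditional mean is at most
$$2(1-1/q)^{-n}\prod_i\|f_i\|_p\le3\prod_i\|f_i\|_p .$$
The levels and labels are independent and uniform, and the mean of $\|f_i\|_p$ is at most $\|f\|_p$ by Jensen's inequality. □

### 5.4 The lower bound

**Theorem 18 Any overcharge breaks the equivalence.** *Fix a rational $\lambda>1$. There is $\gamma>0$ such that the following holds for all large $n$, all $1\le r\le n$ and all $\Delta\le\gamma n$. The class $\mathcal C$ has VC dimension at most $2r$ and complexity $O(r)$, and*
$$\log m=O_\lambda\bigl(n^{1+1/r}(\log n)/r\bigr).$$
*For every rule assigning a classifier $h_H$ to each hypothesis $H$, there is a source $D_x$ with this property. With probability at least $0.95$ over $S$, every $(\lambda,\Delta)$-optimal $H$ has $I(H)=O_\lambda(1+\Delta)$ and $\mathrm{err}_{D_x}(h_H)>1/3$.*

**Proof.** The class is computable from $n$, $\lambda$ and $r$. Also $\log m=O(N\log R)=O_\lambda(N\log n)$. With Lemma 15, this gives the stated parameters.

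Choose $x$ uniformly. For a hypothesis $Q$, the function $(Q/U)^{1/p}$ has $p$-norm 1. By Lemma 17 and (K1),
$$\mathbb E\Bigl[1_\Gamma\sum_Q2^{-I(Q)}\prod_i\bigl(Q(z_i)/U(z_i)\bigr)^{1/p}\Bigr]\le3 .$$
With probability at least $0.97$ the sum is at most $2^9$. In that case every $Q$ satisfies $I(S|U)-I(S|Q)\le p\,(I(Q)+9)$. Comparing an optimal $H$ with $U$ gives
$$I(H)\le b:=\frac{\lambda I(U)+9p+\Delta}{\lambda-p}.$$
Here $I(U)=O(1)$. At most $2^b$ hypotheses satisfy this bound.

Now fix a classifier $h$. Let $\xi(z)$ be $1$ if $h$ is right on $z$, and $-1$ otherwise. Under $U$ this is a fair sign, so $\|e^{\xi/8}\|_p\le e^{1/64}$. Lemma 17 and Markov's inequality give
$$\Pr\bigl(\Gamma\text{ and }S(\xi)\ge1/4\bigr)\le3e^{-n/64}.$$
If $\mathrm{err}_{D_x}(h)\le1/3$, then $D_x(\xi)\ge1/3$. For such $x$ and $n\ge288$, Hoeffding's inequality shows that the displayed event has conditional probability at least $1/2$. Hence
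$$\Pr_x\bigl(\mathrm{err}_{D_x}(h)\le1/3\bigr)\le6e^{-n/64}.$$

Take $\gamma=(\lambda-p)/100$. Then $2^b\cdot6e^{-n/64}\le0.02$ for large $n$. Apply a union bound over the classifiers $h_H$ with $I(H)\le b$. Both conclusions hold with probability at least $0.95$ over $x$ and $S$, and therefore for some fixed $x$. □

For fixed $r$, learning thus fails at sample sizes of order $(\log m/\log\log m)^{r/(r+1)}$. The case $r=1$ has VC dimension at most 2. With $r=\lceil\log n\rceil$ it fails at $n=\Omega(\log m)$ for a class of dimension $O(\log\log m)$. This is within a factor $\log\log m$ of Theorem 14. By Corollary 11, $O(r)$ examples suffice for the same classes when $\lambda=1$ and $\Delta=O(r)$.

## 6 Conclusion

As a statement about numbers of examples, and in the reading of Section 2, the PICE conjecture is true. One criterion, which refers to no concept class, retains what is needed to learn every simply described class of small VC dimension. Two features of Muggleton's formulation are needed for this. The inputs must be compressed along with the labels (Example 3), and the hypothesis must not be charged more per bit than the examples (Theorem 18).

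The upper bounds use optimality only through inequality (1) and the positivity of $H$ on the sample. They therefore hold at local minima too, if a move is a revision $Q$ charged at $\lambda K(Q|H)$ bits.

Several questions remain. Prefix complexity is not computable, and our revisions need not be efficient. It would be valuable to know whether Theorem 10 survives when derivation time is also charged, as [21] suggests it should be. We do not know whether the logarithm in the noise-free rate of Corollary 11 can be removed. Finally, for fixed $\lambda>1$ a bound independent of $m$ follows from bounded Littlestone dimension, but not from bounded VC dimension. A combinatorial description of the classes which admit such a bound is open.

## A Definitions and standard results

### A.1 Prefix complexity

$K(u|y)$ is the length of a shortest program which outputs the finite object $u$ from $y$ on a fixed universal prefix machine. The following facts are in [16].

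- **(K1)** $\sum_u2^{-K(u|y)}\le1$.
- **(K2)** $K(u|y)\le K(v|y)+K(u|y,v)+O(1)$.
- **(K3)** If $w(u,y)\ge0$ is a fixed computable function with $\sum_uw(u,y)\le1$ for all $y$, then $K(u|y)\le\log(1/w(u,y))+O(1)$.

### A.2 Concept classes

A class *shatters* a set if its members cut out every subset of that set. Its *VC dimension* is the size of a largest shattered set. Below, $\mathcal C$ has dimension $d\ge1$, $P$ and $D$ are arbitrary distributions, and $S$ consists of $n$ independent draws from $D$.

- **(V1)** For a fixed set $h$, the class $\{h\oplus c:c\in\mathcal C\}$ has dimension $d$. The class $\{c\oplus c':c,c'\in\mathcal C\}$ has dimension $O(d)$, by Sauer's lemma [2].
- **(V2)** For $\varepsilon\le1/2$, some set of $O((d/\varepsilon)\log(1/\varepsilon))$ points in the support of $P$ meets every $c\in\mathcal C$ with $P(c)>\varepsilon$. A set meeting all such $c$ is called an $\varepsilon$-net [14].
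- **(V3)** A subfamily whose distinct members satisfy $P(c\oplus c')>\varepsilon$ has at most $e(d+1)(2e/\varepsilon)^d$ members [13].
- **(V4)** With probability at least $1-\delta$, all $c\in\mathcal C$ satisfy $|S(c)-D(c)|\lesssim\sqrt{(d+\log(1/\delta))/n}$ [2].
- **(V5)** For $n\ge d$, with probability at least $1-\delta$, all $c\in\mathcal C$ satisfy $D(c)\lesssim S(c)+(d\log(2n/d)+\log(1/\delta))/n$ [2].
- **(V6)** For $d\ge2$ and small $\varepsilon$ and $\delta$, every learner needs, in the worst case, $\Omega((d+\log(1/\delta))/\varepsilon^2)$ examples to come within $\varepsilon$ of the least error in $\mathcal C$ with probability $1-\delta$ [2]. If that error is zero, it needs $\Omega((d+\log(1/\delta))/\varepsilon)$ examples [8].
- **(V7)** The *Littlestone dimension* $L\ge d$ is the optimal mistake bound for $\mathcal C$. There is a deterministic algorithm which, given $\mathcal C$, holds a set $h$ and updates it on receiving a point of $h\oplus c$. For any target $c\in\mathcal C$ it can receive at most $L$ such points [17].
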